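# The Pareto gap left by unfinished weight consensus in distributed interval optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In distributed interval optimization, each of $n$ agents scalarizes its interval cost with its own weight, and the weights are averaged over the network to make the common decision Pareto optimal. We ask how much is lost if the averaging stops after $k$ rounds and the resulting scalar problem is solved exactly. The costs are convex in $p$ variables and have width at most one. They are fixed before the initial weights are drawn independently and uniformly from $[0,1]$. For every network and every $k$, the worst-case expected Pareto gap lies between $c\Psi/\sqrt{\min\{p,\log n\}}$ and $C\Psi$. Here $c,C$ are absolute constants and $\Psi$ is the value of an explicit convex program. No Lipschitz, smoothness or strong convexity constant enters. On a ring with lazy averaging we find the exact order in $n$, $p$ and $k$. Lastly, for $p\ge2$ and unaveraged weights drawn uniformly from $\{\delta,1-\delta\}$, $0<\delta\le1/4$, the exact order is $\min\{n,\sqrt{np}+p\log(1/\delta)\}$.

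**Keywords:** distributed interval optimization; Pareto gap; random scalarization; partial consensus

## 1. Introduction

Interval functions describe costs that are known only through a lower and an upper estimate. Minimizing such a cost is usually treated as a problem with two objectives [2]. Over a network, this gives the distributed interval optimization problem

$$\text{(DIOP)}\qquad \min_s\ G(s),\qquad G(s)=\sum_{i=1}^n[L_i(s),R_i(s)].$$

Wang, Wang, Song and Hu [1] proposed a primal-dual algorithm in which agent $i$ works with $z_iL_i+(1-z_i)R_i$. The weights $z_i$ are averaged between neighbors, starting from random values in their simulation. Blondin and Hale [3] also interleave optimization with the averaging of priorities. Both works study convergence when the averaging continues indefinitely. However, a decision computed with unequal weights need not be Pareto optimal. It is therefore natural to ask how much agreement is needed. We know of no earlier answer beyond the elementary bound (3.2) below, which ignores the dimension.

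The closest results concern empirical risk minimization with independent samples. Carmon, Livni and Yehudayoff [4] obtained nearly sharp bounds for Lipschitz convex losses by separating a linear part from a nonnegative remainder. Feldman [5] showed that, without a Lipschitz bound, some empirical minimizer can fail completely in the plane. Burla and Livni [6] produced a unique bad minimizer in dimension proportional to the sample size. These results do not cover our question, since averaging correlates the weights and we have no Lipschitz bound.

For convex costs of width at most one, fixed before the weights are drawn, our contributions are the following.

(a) For independent uniform initial weights, we determine the worst-case expected Pareto gap on every network and after any number of rounds. The bounds match up to a factor $O(\sqrt{\min\{p,\log n\}})$, hence up to a constant in each fixed dimension (Theorem 2).

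(b) On a ring with lazy averaging, we remove this factor (Theorem 4). For $p\le n$, the gap stays of order $\sqrt{np}$ during the first $(n/p)^2$ rounds.

(c) We find the exact order for unaveraged weights in $\{\delta,1-\delta\}$ when $p\ge2$ (Theorem 3). If $\delta$ is exponentially small in $n$, the gap can be of order $n$ already in the plane, with a unique minimizer.

Several ideas are borrowed. The upper bound adapts the splitting of [4], volume contraction as in [7], the Gibbs energy bound of [8], and the PAC-Bayesian change of measure [9]. Lemma 1(b) is a change of density in the spirit of [10]. The planar example builds on the cap functions of [5]. Making a minimizer encode the random input is a familiar device in that literature.

Section 2 collects preliminaries, and Section 3 gives the model and the basic estimates. Section 4 contains the main results, Section 5 treats two networks explicitly, and Section 6 concludes. The remaining proofs are in the Appendix.

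**Notations.** Throughout, $n\ge3$ and $p\ge1$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 2. Preliminaries

### 2.1. Graph theory

The agents average with a symmetric stochastic matrix $\mathcal A$, whose off-diagonal entries vanish outside the edges of the network. Its eigenvalues on $\mathbf 1^\perp$ are ordered so that $|\mu_1|\ge\dots\ge|\mu_{n-1}|$.

Let $H$ be an $n\times n$ matrix with rows $b_i^\top$, and let $\mathcal M=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le p\}$. Define

$$\Psi=\Psi_p(H)=\max_{M\in\mathcal M}\sum_{i=1}^n\sqrt{b_i^\top Mb_i}.\tag{2.1}$$

The objective is concave, so (2.1) is a convex program. For $r\in(0,\infty)^n$, put

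$$K(r)=\max_{M\in\mathcal M}\sum_i\frac{b_i^\top Mb_i}{r_i},\qquad K=K(\mathbf 1),\qquad \tau=\sum_i\|b_i\|^2 .$$

By Ky Fan's maximum principle, $K(r)$ is the sum of the $p$ largest eigenvalues of $\sum_i b_ib_i^\top/r_i$ (all of them if $p\ge n$).

**Lemma 1.** *Let $0<\|H\|\le1$.*

*(a) $K\le\sqrt{K\tau}\le\Psi\le\sqrt{nK}$, and $\sum_i\|b_i\|\le\sqrt n\,\Psi$.*

*(b) There is $r\in(0,\infty)^n$ with $\sum_ir_i\le2\Psi$ and $K(r)\le\Psi$.*

*(c) There is $V\in\mathbb R^{n\times p}$ with $\|V\|\le1$ and $\sum_i\|V^\top b_i\|\ge c\Psi$.*

*(d) If a transitive group of permutation matrices commutes with $H$, then $\Psi=\sqrt{nK}$.*

### 2.2. Probabilistic inequalities

**Lemma 2** (Kahane's inequality [11, Theorem 4.7]). *Let $N$ be a seminorm on a finite-dimensional space. Let $Z=\sum_l\varepsilon_ly_l$, with independent uniform signs $\varepsilon_l$ and $\sum_l\|y_l\|<\infty$. Then $\mathbb EN(Z)^2\le C(\mathbb EN(Z))^2$.*

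By binary expansion, the lemma also applies to vectors with independent coordinates uniform on $[-\frac12,\frac12]$. We call a random vector $\eta$ *sub-Gaussian* if

$$\mathbb Ee^{\langle\eta,a\rangle}\le e^{\|a\|^2/2}\quad\text{for all }a.$$

This implies $\mathbb E\eta=0$ and $\mathbb E\eta\eta^\top\preceq I$. The next lemma is standard.

**Lemma 3.** *Let $y\in[0,1]^n$ have mean $\lambda$, and let $\pi$ be a uniform permutation. Then $(y_{\pi(i)}-\lambda)_i$ is sub-Gaussian.*

### 2.3. Interval optimization problems

A point $s\in\Omega$ is a Pareto solution for $G=[L,R]$ if no point of $\Omega$ decreases one endpoint without increasing the other. We measure the failure of this property by the usual merit function [12],

$$\operatorname{gap}(s)=\sup_{y\in\Omega}\min\{L(s)-L(y),\ R(s)-R(y)\}.$$

Thus $\operatorname{gap}(s)\ge0$ is the largest amount by which both endpoints can be lowered at once. It vanishes at Pareto solutions.

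## 3. Optimization model and algorithm

### 3.1. Optimization model

Write $L=\sum_iL_i$, $R=\sum_iR_i$, $w_i=R_i-L_i$ and $w=(w_1,\dots,w_n)$. An *instance* is a DIOP satisfying the following assumption.

**Assumption 1.** *The set $\Omega\subset\mathbb R^p$ is nonempty, closed and convex. The functions $L_i,R_i$ are continuous and convex on $\Omega$, and $L$ has bounded sublevel sets. The widths satisfy $0\le w_i\le1$ on $\Omega$.*

Bounded width is, up to scaling, the Lipschitz continuity in the weight used in [1, Lemma 3(c)]. For $z\in[0,1]^n$, define

$$F_z=\sum_i\big(z_iL_i+(1-z_i)R_i\big)=R-\langle z,w\rangle,\qquad \Gamma(z)=\max_{s\in\arg\min F_z}\operatorname{gap}(s).$$

For a random vector $z$, let $W_p(z)$ be the supremum of $\mathbb E\,\Gamma(z)$ over all instances in $\mathbb R^p$. The instance may depend on the law of $z$, but not on its value.

### 3.2. Algorithm

The agents run $k$ steps of the weight update of [1], obtaining

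$$z^k=\mathcal A^kz^0.\tag{3.1}$$

They then freeze the weights and minimize $F_{z^k}$ by any convergent distributed method. The choice of method is immaterial, since $\Gamma$ accounts for all minimizers.

For $\lambda\in[0,1]$, put $D=F_{\lambda\mathbf 1}-\min F_{\lambda\mathbf 1}$ and $\xi=z-\lambda\mathbf 1$. Then $\operatorname{gap}\le D$, and $F_z$ equals $D-\langle\xi,w\rangle$ up to a constant. Hence every minimizer $s$ of $F_z$ satisfies

$$\operatorname{gap}(s)\le D(s)\le\|z-\lambda\mathbf 1\|_1\le n.\tag{3.2}$$

The following basic result improves (3.2) for random weights.

**Theorem 1.** *Fix $\lambda\in[\frac14,\frac34]$, $0<\delta\le\frac12$ and a matrix $H$ with $0<\|H\|\le1$. Let $\eta$ be sub-Gaussian, and suppose that $z=\lambda\mathbf 1+H\eta\in[0,1]^n$ almost surely. Put $S_\delta=\{i:z_i\notin[\delta,1-\delta]\}$. Under Assumption 1,*

$$\mathbb E\,\Gamma(z)\le C\big(\Psi+K\log(1/\delta)+\mathbb E|S_\delta|\big).$$

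The proof moves the minimizer slightly toward a random point and uses the next lemma. We may assume that $\Omega$ is not a single point. For $\Delta>0$, let $\nu$ be the probability measure on $\Omega$ with density proportional to $e^{-pD/\Delta}$, relative to Lebesgue measure on the affine hull of $\Omega$.

**Lemma 4.** *In the setting of Theorem 1, let $X\in\Omega$ be random with $\mathbb ED(X)<\infty$. Let $U\sim\nu$ be independent of $(\eta,X)$, and let $Y=(1-\theta)X+\theta U$ with $0<\theta\le1$. Then $\mathbb ED(U)\le\Delta$. Moreover, for bounded measurable $f:\Omega\to\mathbb R^n$ and $r\in(0,\infty)^n$,*

$$\mathbb E\langle\xi,f(Y)\rangle\le\mathbb E\sum_ir_if_i(Y)^2+K(r)\Big(\frac12+\log\frac1\theta+\frac{\mathbb ED(Y)}\Delta\Big).$$

Two further lemmas serve the lower bounds.

**Lemma 5.** *Let $B$ be doubly stochastic and $z=\frac12\mathbf 1+B\eta$. Suppose that the coordinates of $\eta$ are independent with variance $\sigma^2$, and are all uniform on $[-\frac12,\frac12]$ or all uniform on $\{\pm\sigma\}$, with $\sigma\le\frac12$. For a subspace $E\subset\mathbf 1^\perp$ of dimension at most $p$, put*

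$$N_E(z)=\max\{\langle z,x\rangle:x\in E,\ \|x\|_\infty\le1\}.$$

*Then $W_p(z)\ge c\,(\mathbb EN_E(z)^2)^{1/2}$. In particular, if $q\le p$ and $x_1,\dots,x_q\in\mathbf 1^\perp\cap[-1,1]^n$ have disjoint supports, then*

$$W_p(z)\ge c\,\sigma\sum_j\|B^\top x_j\|.\tag{3.3}$$

**Lemma 6.** *Consider an instance with compact $\Omega$, and let $\underline\Gamma(z)$ be the smallest gap among the minimizers of $F_z$. There are instances on $\Omega=\mathbb R^p$, indexed by $t>0$, whose endpoint functions are strongly convex with Lipschitz gradients, and for which $\liminf_{t\to\infty}\Gamma^t(z)\ge\underline\Gamma(z)$ for every $z$.*

All our lower bounds are proved for $\underline\Gamma$ on compact sets. By Fatou's lemma, they therefore persist for unconstrained, smooth, strongly convex instances, as in [1, Assumption 2], provided that no uniform bound is placed on the conditioning.

## 4. Main results

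The first result applies to (3.1) with $B=\mathcal A^k$. It also covers products of time-varying doubly stochastic matrices.

**Theorem 2.** *Let $z^0$ be uniform on $[0,1]^n$, let $B$ be doubly stochastic, and let $\Psi=\Psi_p(B-J)$. Then*

$$\frac{c\,\Psi}{\sqrt{\min\{p,\log n\}}}\le W_p(Bz^0)\le C\,\Psi.$$

*For $B=\mathcal A^k$,*

$$\Psi^2\le n\sum_{j=1}^{\min\{p,n-1\}}\mu_j^{2k},\tag{4.1}$$

*with equality if a transitive permutation group commutes with $\mathcal A$.*

*Proof.* Put $H=B-J=B(I-J)$ and $z=Bz^0$. Then $\|H\|\le1$, $\langle b_i,\mathbf 1\rangle=0$ and $\sum_ib_i=0$. If $H=0$, the weights agree and the gap vanishes, so assume $H\ne0$. The statements about (4.1) follow from Lemma 1(a),(d).

*Upper bound.* Condition on the multiset of entries of $z^0$. Their mean $\lambda$ is then fixed and their order is uniformly random. By Lemma 3, $z=\lambda\mathbf 1+H\eta$, where $\eta=z^0-\lambda\mathbf 1$ is conditionally sub-Gaussian.

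Let $\mathcal E$ be the event $\lambda\in[\frac14,\frac34]$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le4/(3n)$. By (3.2) and Lemma 1(a),

$$\Gamma(z)\le\sum_i|\langle b_i,z^0\rangle|\le\sqrt n\sum_i\|b_i\|\le n\Psi .$$

So $\mathcal E^c$ contributes at most $4\Psi/3$ to the expectation.

On $\mathcal E$, apply Theorem 1 conditionally with $\delta=K/(8\tau)\le\frac18$. Since $\log x\le\sqrt x$, we have $K\log(1/\delta)\le3\sqrt{K\tau}\le3\Psi$. It remains to count $S_\delta$.

Each $z_i$ is a convex combination of uniform variables. By Markov's and Jensen's inequalities,

$$\mathbb P(z_i<\delta)\le\delta^{-1}\mathbb E(2\delta-z_i)_+\le\delta^{-1}\mathbb E(2\delta-z^0_1)_+=2\delta .$$

The same bound holds for $\mathbb P(z_i>1-\delta)$. On $\mathcal E$, membership in $S_\delta$ also forces $|\xi_i|\ge\frac18$. The variable $\xi_i=\langle b_i,z^0-\frac12\mathbf 1\rangle$ has fourth moment at most $\|b_i\|^4$. Therefore

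$$\mathbb P(\mathcal E,\ i\in S_\delta)\le\min\{4\delta,\ 8^4\|b_i\|^4\}\le128\sqrt\delta\,\|b_i\|^2.$$

Summing over $i$ gives at most $C\sqrt{K\tau}\le C\Psi$, as required.

*Lower bound.* Take $V$ from Lemma 1(c) and put $v_i=V^\top b_i$, so that $\sum_iv_i=0$. Let $\hat v_i=v_i/\|v_i\|$, with $\hat v_i=0$ if $v_i=0$, and set

$$u_i=\frac12\Big(\hat v_i-\frac1n\sum_j\hat v_j\Big).$$

Then $\|u_i\|\le1$, $\sum_iu_i=0$ and $\sum_i\langle v_i,u_i\rangle=\frac12\sum_i\|v_i\|$. Consequently $E=\{(\langle u_i,s\rangle)_i:s\in\mathbb R^p\}$ lies in $\mathbf 1^\perp$.

Now put $\eta=z^0-\frac12\mathbf 1$, and define the random vector $x\in E$ by $x_i=\langle u_i,V^\top\eta\rangle$. Since $x\perp\mathbf 1$,

$$\mathbb E\langle z,x\rangle=\sum_i\mathbb E\big[\langle b_i,\eta\rangle\langle Vu_i,\eta\rangle\big]=\frac1{24}\sum_i\|v_i\|\ge c\Psi.$$

We have $\mathbb E\|x\|_\infty^2\le\mathbb E\|V^\top\eta\|^2\le p$. Each $x_i$ is sub-Gaussian, so also $\mathbb E\|x\|_\infty^2\le C\log n$. Applying Cauchy–Schwarz to $\langle z,x\rangle\le N_E(z)\|x\|_\infty$ gives

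$$(\mathbb EN_E(z)^2)^{1/2}\ge c\Psi/\sqrt{\min\{p,\log n\}}.$$

Lemma 5 completes the proof. ∎

The term $K\log(1/\delta)$ in Theorem 1 was absorbed above because uniform weights are rarely close to $0$ or $1$. The next result shows that it cannot be dropped in general.

**Theorem 3.** *Let $p\ge2$ and $0<\delta\le\frac14$. If the $z_i$ are independent and uniform on $\{\delta,1-\delta\}$, then*

$$W_p(z)\asymp\min\{n,\ \sqrt{np}+p\log(1/\delta)\}.$$

*Proof.* For the upper bound, combine (3.2) with Theorem 1 for $H=I$ and $\lambda=\frac12$. Here $S_\delta$ is empty, $K\le p$ and $\Psi\le\sqrt{np}$.

For the lower bound, first take $q=\min\{p,\lfloor n/2\rfloor\}$ disjoint blocks of $2\lfloor n/(2q)\rfloor$ agents. Let $x_j$ have alternating signs on block $j$ and vanish elsewhere. Since $\sigma\ge\frac14$, (3.3) gives

$$W_p(z)\ge c\sqrt{n\min\{n,p\}}.\tag{4.2}$$

It remains to prove $W_p(z)\ge c\min\{n,p\log(1/\delta)\}$.

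*A planar instance.* Consider $m\ge4$ agents, and suppose $\delta\le16^{-m}$. Put $T=2^m$ and $\rho=T^{-2}/64$. Let $\Omega$ be the convex hull of the points $a_t=(t,t^2)$, $t=-1,0,\dots,T-1$. For $0\le t<T$, define

$$h_t(s)=s_2-2ts_1+t^2,\qquad \phi_t=(1-h_t)_+ .$$

Since $h_t(a_l)=(l-t)^2$, the function $h_t$ is nonnegative on $\Omega$ and vanishes only at $a_t$. Also, $\phi_t$ equals $1$ at $a_t$ and $0$ at the other vertices. By convexity, every sum of distinct $\phi_t$ takes values in $[0,1]$ on $\Omega$.

Write $t=\sum_{i=1}^m2^{i-1}t_i$ in binary, and set

$$L_i=\frac14\sum_{t:\,t_i=0}\phi_t+\frac\rho ms_2-\rho2^i\frac{1-\delta}{1-2\delta}s_1,$$

$$R_i=\frac12+\frac14\sum_{t:\,t_i=1}\phi_t+\frac\rho ms_2+\rho2^i\frac{\delta}{1-2\delta}s_1 .$$

Then $|w_i-\frac12|\le\frac14+2\rho T^2<\frac12$, so Assumption 1 holds.

Given $z$, define $t$ by $z_i=\delta+(1-2\delta)t_i$. The linear terms of $F_z$ sum to $\rho(s_2-2ts_1)=\rho h_t-\rho t^2$. The coefficient of $\phi_t$ is $m\delta/4$, and the other $\phi_l$ have nonnegative coefficients. Since $\phi_t\ge1-h_t$,

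$$F_z(s)-F_z(a_t)\ge(\rho-m\delta/4)\,h_t(s).$$

As $16m<4^m$, we have $m\delta/4<\rho$. Thus $a_t$ is the unique minimizer.

Let $j=\sum_it_i$. Between $a_{-1}$ and $a_t$, the linear terms of $L$ or of $R$ decrease by at most $4\rho T^2=\frac1{16}$. Hence

$$L(a_t)-L(a_{-1})\ge\frac{m-j}4-\frac1{16},\qquad R(a_t)-R(a_{-1})\ge\frac j4-\frac1{16}.$$

The variable $j$ is binomial, so $\mathbb E\min\{j,m-j\}\ge(m-\sqrt m)/2\ge m/4$. The expected gap is therefore at least $(m-1)/16$.

*Higher dimensions.* Now let $q=\lfloor p/2\rfloor$ and $m=\min\{\lfloor n/q\rfloor,\lfloor\log_{16}(1/\delta)\rfloor\}$. If $m\ge4$, take $q$ copies of the planar instance, with disjoint agents and variables, and give the other agents zero cost. The gap is at least the sum of the gaps of the copies. Its expectation is thus at least $q(m-1)/16\ge c\min\{n,p\log(1/\delta)\}$. If $m\le3$, then $\min\{n,p\log(1/\delta)\}\le C\min\{n,p\}$, and (4.2) suffices. ∎

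## 5. Examples

First consider the ring with lazy averaging, $\mathcal A_{ii}=\frac12$ and $\mathcal A_{i,i\pm1}=\frac14$.

**Theorem 4.** *On this ring, with $z^0$ uniform on $[0,1]^n$,*

$$W_p(\mathcal A^kz^0)\asymp\begin{cases}\sqrt{n\min\{p,\ n/\sqrt{k+1}\}},&0\le k\le n^2,\\[2pt] \sqrt n\,\cos^{2k}(\pi/n),&k\ge n^2.\end{cases}$$

*Proof.* The nontrivial eigenvalues are $\cos^2(\pi j/n)$, $1\le j<n$. The function $e^{t^2/2}\cos t$ decreases on $[0,\pi/2]$. For $k\ge1$, it follows that

$$K\le2\sum_{j\ge1}e^{-2\pi^2kj^2/n^2}\le\frac{Cn}{\sqrt k},\qquad K\le2\cos^{4k}(\pi/n)\sum_{j\ge1}e^{-2\pi^2k(j^2-1)/n^2}.$$

The last sum is bounded for $k\ge n^2$, and always $K\le\min\{p,n\}$. Theorem 2 gives both upper bounds.

For $3\le m\le n$, take $q=\min\{p,\lfloor n/m\rfloor\}$ disjoint arcs of $m$ agents. For each arc, let $x$ equal $(\sin(2\pi l/m))_{l=0}^{m-1}$ on the arc and zero elsewhere. Then

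$$x\perp\mathbf 1,\qquad \|x\|^2=m/2,\qquad x^\top\mathcal Ax=\|x\|^2\cos^2(\pi/m).$$

Jensen's inequality for the spectral measure of $x$ gives $\|\mathcal A^kx\|\ge\|x\|\cos^{2k}(\pi/m)$. By (3.3),

$$W_p(\mathcal A^kz^0)\ge c\,q\sqrt m\,\cos^{2k}(\pi/m).$$

For $k\ge n^2$, choose $m=n$. For $k\le n^2$, choose $m=\max\{3,\lceil\sqrt k\rceil,\lfloor n/p\rfloor\}$. Then $\cos^{2k}(\pi/m)\ge c$, $q\ge n/(2m)$ and $m\asymp\max\{\sqrt{k+1},n/p\}$, which proves the claim. ∎

For $p\le n$, the worst-case gap therefore has three phases. It is of order $\sqrt{np}$ until round $(n/p)^2$, of order $nk^{-1/4}$ until round $n^2$, and then decays geometrically. The case $k=0$ does not depend on the network.

Second, suppose that one agent has not yet communicated, while the others have averaged their weights completely. Then $\|b_1\|\le1$ and $\|b_i\|^2=1/(n(n-1))$ for $i>1$, so $\Psi\le2$. On the other hand, $K=1$ and the spectral bound $\sqrt{nK}$ equals $\sqrt n$. Thus $\Psi$ cannot be replaced by this spectral bound on general networks.

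## 6. Conclusions

We have quantified the loss of Pareto optimality caused by stopping the consensus on scalarization weights. For convex costs of bounded width and independent uniform initial weights, the convex program (2.1) gives the worst-case expected loss on every network, up to constants in each fixed dimension. When $p$ grows with $n$, we have found the exact order for the ring and for unaveraged weights. For general networks in that regime, our bounds differ by a factor $O(\sqrt{\min\{p,\log n\}})$, and the exact order remains open.

## Appendix

### Proof of Lemma 1

(a) We have $K\le\min\{p,\tau\}$, so $M=(K/\tau)H^\top H$ lies in $\mathcal M$. Since $b_i^\top H^\top Hb_i\ge\|b_i\|^4$, this choice gives $\Psi\ge\sqrt{K\tau}\ge K$. Cauchy–Schwarz gives $\Psi\le\sqrt{nK}$. The choice $M=I/n$ gives the last inequality.

(b) Let $M^*$ attain (2.1). For $b_i\ne0$, put $r_i=(b_i^\top M^*b_i)^{1/2}$. If such an $r_i$ were zero, the value at $(1-t)M^*+tI/n$ would be at least $\sqrt{1-t}\,\Psi+\sqrt{t/n}\,\|b_i\|$. This exceeds $\Psi$ for small $t>0$, a contradiction. So the objective is differentiable at $M^*$, and optimality gives

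$$\sum_{b_i\ne0}\frac{b_i^\top Mb_i}{r_i}\le\sum_{b_i\ne0}r_i=\Psi\qquad(M\in\mathcal M).$$

Set $r_i=\Psi/n$ for the remaining indices.

(c) Write $M^*=\sum_jm_je_je_j^\top$ with orthonormal $e_j$. Group the indices consecutively, closing a group once its sum of $m_j$ exceeds $1$. There are at most $p$ groups, each with sum at most $2$. For each group, form the column $2^{-1/2}\sum_j\varepsilon_j\sqrt{m_j}\,e_j$, with independent signs, and add zero columns if needed. These columns are orthogonal and have norm at most $1$. The resulting matrix satisfies $\mathbb E\|V^\top b_i\|^2=b_i^\top M^*b_i/2$. Lemma 2 yields $\mathbb E\sum_i\|V^\top b_i\|\ge c\Psi$, so some choice of signs works.

(d) Take $M\in\mathcal M$ attaining $K$ and average its conjugates over the group. The average still attains $K$, and the diagonal of $HMH^\top$ is now constant. Thus $b_i^\top Mb_i=K/n$ for all $i$, and $\Psi\ge\sqrt{nK}$. ∎

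### Proof of Lemma 3

Relabel so that $|a_1|\ge\dots\ge|a_n|$, and reveal $\pi(1),\pi(2),\dots$ in turn. At step $j<n$, the conditional mean of $\sum_ia_iy_{\pi(i)}$ is affine in $y_{\pi(j)}$, with slope $a_j-\frac1{n-j}\sum_{l>j}a_l$. So the $j$th martingale increment lies, given the past, in an interval of length at most $2|a_j|$. The last increment is zero. Hoeffding's lemma gives the bound $\exp(\sum_j4a_j^2/8)$. ∎

### Proof of Lemma 4

Let $d\le p$ be the dimension of $\Omega$, and put $Z(\beta)=\int_\Omega e^{-\beta D}$. This is finite for $\beta>0$, because $D$ is convex with bounded sublevel sets. Contract $\Omega$ by a factor $t\in(0,1]$ toward a zero of $D$. Convexity gives $Z(\beta)\ge t^dZ(t\beta)$, so $\beta^dZ(\beta)$ is nondecreasing. Its logarithmic derivative at $\beta=p/\Delta$ gives $\mathbb ED(U)\le d/\beta\le\Delta$.

Put $Q=\operatorname{diag}(r)^{-1/2}H$, $g=\operatorname{diag}(r)^{1/2}f$ and $\kappa=K(r)$, so that $\langle\xi,f\rangle=\langle Q\eta,g\rangle$. Let $P$ project onto $\min\{p,n\}$ leading eigenvectors of $QQ^\top$. Then

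$$\mathbb E\|PQ\eta\|^2\le\kappa,\qquad\|(I-P)Q\|^2\le\kappa/p.$$

The first bound gives

$$\mathbb E\langle PQ\eta,g(Y)\rangle\le\tfrac12\mathbb E\|g(Y)\|^2+\tfrac\kappa2.\tag{A1}$$

By the second bound, the function

$$\varphi(s)=\frac p\kappa\Big(\langle(I-P)Q\eta,g(s)\rangle-\frac12\|g(s)\|^2\Big)$$

satisfies $\mathbb Ee^{\varphi(s)}\le1$ for each fixed $s$.

Given $(\eta,X)$, the map $U\mapsto Y$ sends $\Omega$ into itself and has Jacobian $\theta^d$. Changing variables, with $\beta=p/\Delta$, we obtain

$$\mathbb E_U\,e^{\varphi(Y)-\beta D(Y)+\beta D(U)}\le\theta^{-p}\int e^\varphi\,d\nu .$$

Take expectations over $(\eta,X)$, apply Jensen's inequality, and use $D(U)\ge0$. This gives $\mathbb E\varphi(Y)\le p\log(1/\theta)+\beta\,\mathbb ED(Y)$. Multiply by $\kappa/p$ and add (A1). ∎

### Proof of Theorem 1

The pairs $(z,s)$ with $s\in\arg\min F_z$ form a compact set, and the gap is continuous. We can therefore select measurably a minimizer $X$ attaining $\Gamma(z)$. By (3.2), $\Gamma(z)\le D(X)\le n$.

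Set $\Delta=256\Psi$. Let $U,U'\sim\nu$ be independent of each other and of $\eta$, and define

$$Y=(1-\delta)X+\delta U,\qquad Y'=\tfrac12(Y+U'),\qquad y=\mathbb ED(Y)<\infty .$$

*Step 1: the midpoint.* Apply Lemma 4 to $Y'$, with $\theta=\frac12$, $f=w$ and $r$ from Lemma 1(b). Since $\mathbb ED(Y')\le(y+\Delta)/2$,

$$\mathbb E\langle\xi,w(Y')\rangle\le4\Psi+y/512.\tag{A2}$$

*Step 2: the second difference.* Let $e=w(Y)-2w(Y')+w(U')$. Let $\alpha_i,\beta_i\ge0$ be the same second differences of $L_i$ and $R_i$. Then $|e_i|\le2$ and

$$|e_i|=|\beta_i-\alpha_i|\le4\big(\lambda\alpha_i+(1-\lambda)\beta_i\big).$$

Hence

$$\|e\|^2\le8\big(D(Y)-2D(Y')+D(U')\big)\le8\big(D(Y)+D(U')\big).$$

For fixed $U'$, the vector $e$ is a bounded function of $Y$. Apply Lemma 4 with $\theta=\delta$ and $r_i=\frac1{32}$, for which $K(r)=32K\le\Delta/8$. Averaging over $U'$ gives

$$\mathbb E\langle\xi,e\rangle\le\frac{3y}8+\frac{5\Delta}{16}+32K\log\frac1\delta.\tag{A3}$$

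*Step 3: the perturbed minimizer.* By independence, $\mathbb E\langle\xi,w(U)\rangle=\mathbb E\langle\xi,w(U')\rangle=0$. Since $w(Y)=2w(Y')-w(U')+e$, (A2) and (A3) yield

$$\mathbb E\langle\xi,w(Y)\rangle\le\frac y2+\frac\Delta2+32K\log\frac1\delta .$$

With $A=\frac32\Delta+32K\log(1/\delta)$, it follows that

$$\mathbb E[F_z(U)-F_z(Y)]=\mathbb ED(U)-y+\mathbb E\langle\xi,w(Y)\rangle\le A-\frac y2 .$$

Put $v=\mathbb E[F_z(U)-F_z(X)]\ge0$. By convexity, the left side is at least $(1-\delta)v\ge v/2$. Therefore

$$v+y\le2A.\tag{A4}$$

*Step 4: the minimizer itself.* For a function $g$, write

$$\Lambda(g)=(1-\delta)g(X)+\delta g(U)-g(Y).$$

This is linear in $g$, vanishes on constants, and is nonnegative for convex $g$. Also $|\Lambda(w_i)|\le1$. Let $f_i=z_iL_i+(1-z_i)R_i$ and $\bar f_i=\lambda L_i+(1-\lambda)R_i$.

If $i\notin S_\delta$, then $f_i-\delta\bar f_i$ is convex, so $\Lambda(\bar f_i)\le\Lambda(f_i)/\delta$. If $i\in S_\delta$, the identity $\bar f_i=f_i+\xi_iw_i$ gives $\Lambda(\bar f_i)\le\Lambda(f_i)/\delta+1$. Summing,

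$$(1-\delta)D(X)-D(Y)\le\Lambda(D)\le\Lambda(F_z)/\delta+|S_\delta|.$$

Since $X$ minimizes $F_z$, we have $F_z(Y)\ge F_z(X)$, and so $\Lambda(F_z)\le\delta\big(F_z(U)-F_z(X)\big)$. Taking expectations and using (A4),

$$\mathbb ED(X)\le4A+2\,\mathbb E|S_\delta|=1536\,\Psi+128K\log(1/\delta)+2\,\mathbb E|S_\delta|.\qquad∎$$

### Proof of Lemma 5

Identify $E$ with a subspace of $\mathbb R^p$. Let $\Omega=E\cap[-1,1]^n$ and $\gamma=\frac12\mathbb EN_E(z)$; we may assume $\gamma>0$. Define

$$R_i(x)=\frac\gamma{2n}\|x\|_\infty,\qquad L_i(x)=R_i(x)-\frac{1+x_i}2 .$$

Since $E\subset\mathbf 1^\perp$, we have $L=R-n/2$, and hence $\operatorname{gap}(x)=\gamma\|x\|_\infty/2$. Up to a constant,

$$2F_z(x)=\gamma\|x\|_\infty-\langle z,x\rangle.$$

If $N_E(z)>\gamma$, this positively homogeneous expression takes negative values. Every minimizer then has $\|x\|_\infty=1$ and gap $\gamma/2$.

Now $N_E(z)=N_E(B\eta)$ is a seminorm of $\eta$. Lemma 2 gives $\gamma\ge c(\mathbb EN_E(z)^2)^{1/2}$. Together with the Paley–Zygmund inequality, it also gives $\mathbb P(N_E(z)>\gamma)\ge c$. This proves the first claim.

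For (3.3), let $E$ be the span of the $x_j$. Disjointness of the supports gives $N_E(z)\ge\sum_j|\langle\eta,B^\top x_j\rangle|$. By Lemma 2, the $j$th term has mean at least $c\sigma\|B^\top x_j\|$. ∎

### Proof of Lemma 6

Replace each endpoint function $g$ by

$$g^t(s)=\min_{y\in\Omega}\{g(y)+t\|s-y\|^2\}+\|s\|^2/t,\qquad s\in\mathbb R^p .$$

This is a Moreau envelope plus a quadratic, so it is strongly convex with Lipschitz gradient. The operation preserves order and commutes with adding constants. Hence the widths remain in $[0,1]$.

As $t\to\infty$, we have $g^t(y)\to g(y)$ for $y\in\Omega$. Moreover, $\liminf g^t(s_t)\ge g(s)$ whenever $s_t\to s\in\Omega$, and $g^t(s)\ge\min_\Omega g+t\operatorname{dist}(s,\Omega)^2$. It follows that the minimizers $s_t$ of $F^t_z$ approach $\Omega$, and that each of their limit points $s$ minimizes $F_z$. Along a subsequence converging to $s$, every $y\in\Omega$ satisfies

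$$\liminf\ \min\{L^t(s_t)-L^t(y),\,R^t(s_t)-R^t(y)\}\ge\min\{L(s)-L(y),\,R(s)-R(y)\}.$$

Taking the supremum over $y$ shows that the lower limit of $\Gamma^t(z)$ along this subsequence is at least $\operatorname{gap}(s)\ge\underline\Gamma(z)$. Every sequence $t\to\infty$ has such a subsequence, which proves the lemma. ∎
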